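# A Short Proof of the Offline and Online Zeroth-Order Guarantees for Non-smooth Submodular-Concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the zeroth-order extragradient method of Farzin, Pun, Braun, Summers and Shames for non-smooth submodular-concave min-max problems. We show that their offline and online theorems both follow from one inequality, valid for every realisation of the samples and every sequence of comparators. Each of their four gap bounds is obtained by substituting a comparator, and the auxiliary sequence of iterates in the original proof is not needed. The assumptions, algorithm and hyperparameters are unchanged, and the bounds are equal or smaller. The proof is self-contained.

## 1. Introduction

This note concerns the mixed-integer problems

$$
\max_{y\in\mathcal Y}\min_{S\subset[n]} f(S,y)\qquad\text{and}\qquad \min_{S\subset[n]}\max_{y\in\mathcal Y} f(S,y). \tag{1}
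$$

Here, $\mathcal Y\subset\mathbb R^m$ is non-empty, compact and convex, with diameter $D_y$. The cost $f:2^{[n]}\times\mathbb R^m\to\mathbb R$ is submodular in $S$, concave in $y$, and accessible only through its values. The set variable is relaxed to $x\in[0,1]^n$ by means of the Lovász extension (Lovász, 1983),

$$
f^L(x,y)=\int_0^1 f(S_\tau(x),y)\,\mathrm d\tau,\qquad S_\tau(x)=\{i\in[n]:x(i)>\tau\}. \tag{2}
$$

In (Farzin et al., 2026), the authors apply a zeroth-order (ZO) extragradient method to $f^L$. It uses Lovász subgradients for $x$, as in (Hazan & Kale, 2012), and the Gaussian oracle of (Nesterov & Spokoiny, 2017) for $y$. Their Theorem 3.2 bounds the expected restricted gap and duality gap offline, and their Theorem 3.6 does so online. We know of no other proof of these theorems. The later study (Li et al., 2026) treats submodular-concave games with different algorithms under full information.

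The main obstacle is the offline duality gap, in which a maximum over comparators sits inside the expectation. The maximiser depends on all the samples, so the oracle noise does not average out against it. Farzin et al. overcome this with the technique of (Nemirovski et al., 2009), running a second projected sequence driven by the noise. They obtain the other three bounds from separate recursions in conditional expectation.

In this work, we postpone all expectations and use the fact that the noise meets the comparator in only one linear term. If each comparator is fixed before the corresponding sample is drawn, this term has mean zero. If the comparator is a single point chosen in hindsight, it factors out of the sum and the Cauchy–Schwarz inequality applies. These two cases cover both theorems.

The individual tools are known. Averaging to bound a duality gap is standard (Nedić & Ozdaglar, 2009), and telescoping against a moving comparator is due to (Zinkevich, 2003). Estimating the summed noise as a whole appears in (Bach & Levy, 2019) and (Beznosikov et al., 2023), and a noise term of the same form as ours occurs in (Giang-Tran & Shafiee, 2026, Prop. 2). Those results concern fixed problems with unbiased first-order oracles. Our contribution is to reduce the whole offline and online ZO analysis, with its constants, to Lemma 3.1.

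*Outline:* Section 2 collects the definitions and two classical lemmas. Section 3 states the key inequality and the two theorems. Section 4 compares the argument with the original one, and Section 5 concludes. The classical lemmas are proved in Appendix A and the main results in Appendix B.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\chi_S$ for the indicator vector of $S$, and $\|\cdot\|$ for the Euclidean norm. The set $\mathcal Z=[0,1]^n\times\mathcal Y$ has diameter $D_z=(n+D_y^2)^{1/2}$, and $\mathrm{Proj}_{\mathcal Z}$ is the Euclidean projection onto it. The symbol $E_\tau$ averages over a uniform threshold $\tau\in[0,1]$, while $E$ averages over the Gaussian samples. Iterations are indexed by $k=0,\dots,N$, and $T=N+1$.

## 2. Preliminaries

### 2.1. Min-Max Problems and Gap Functions

All the measures of optimality come from one function. For $z=(x,y)$ and a comparator $w=(x',y')$ in $\mathcal Z$, let

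$$
\Gamma(z,w)=f^L(x,y')-f^L(x',y). \tag{3}
$$

The *duality gap* is $D^L(z)=\max_{w\in\mathcal Z}\Gamma(z,w)$, and $z^\ast$ is a *saddle point* of $f^L$ if $D^L(z^\ast)=0$. Given such a point, the *restricted gap* is $R^L(z)=\Gamma(z,z^\ast)$.

Farzin et al. measure the rounded pair $(S_\tau(x),y)$ by a gap $D_\tau$, which coincides with $D^L$:

$$
D_\tau(S_\tau(x),y):=\max_{y'\in\mathcal Y}E_\tau[f(S_\tau(x),y')]-\min_{S\subset[n]}f(S,y)=D^L(x,y). \tag{4}
$$

Indeed, the maxima agree by (2). The minima agree because $f^L(\cdot,y)$ is an average of values of $f(\cdot,y)$ and equals $f(S,y)$ at $\chi_S$.

### 2.2. Submodular Functions and the Lovász Extension

**Assumption 2.1.** For each $y$, the function $f(\cdot,y)$ is submodular, that is,

$$
f(S'\cup\{i\},y)-f(S',y)\le f(S\cup\{i\},y)-f(S,y)\qquad\text{for } S\subset S',\ i\notin S'.
$$

For each $S$, the function $f(S,\cdot)$ is concave and $L_{0y}$-Lipschitz on $\mathbb R^m$, where $L_{0y}>0$.

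By (2), $f^L(x,\cdot)$ is also concave and $L_{0y}$-Lipschitz. Let $L_{0x}$ be a Lipschitz constant of $f^L(\cdot,y)$ valid for all $y\in\mathcal Y$, let $|f^L|\le M$ on $\mathcal Z$, and put $L_0=\min\{L_{0x},4M\}$.

Given $z=(x,y)$, sort the coordinates so that $x(j_1)\ge\dots\ge x(j_n)$, breaking ties by any fixed measurable rule. With $B_0=\emptyset$ and $B_i=\{j_1,\dots,j_i\}$, define $g_x(z)\in\mathbb R^n$ by

$$
g_x(z)(j_i)=f(B_i,y)-f(B_{i-1},y),\qquad i\in[n]. \tag{5}
$$

**Lemma 2.2** (Edmonds, 1970; Lovász, 1983; Jegelka & Bilmes, 2011; Hazan & Kale, 2012). *Under Assumption 2.1, for every $z=(x,y)\in\mathcal Z$ we have $\|g_x(z)\|\le L_0$ and*

$$
f^L(x,y)-f^L(x',y)\le\langle g_x(z),x-x'\rangle\qquad\text{for all }x'\in[0,1]^n.
$$

Having a subgradient at every point, $f^L(\cdot,y)$ is convex. Hence $\Gamma(\cdot,w)$ is convex on $\mathcal Z$.

### 2.3. Gaussian Smoothing

For $\mu>0$ and $u\sim\mathcal N(0,\mathbb I_m)$, the oracle for the maximiser is

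$$
g_\mu(z,u)=\frac{f^L(x,y+\mu u)-f^L(x,y)}{\mu}\,u. \tag{6}
$$

**Lemma 2.3** (Nesterov & Spokoiny, 2017). *Under Assumption 2.1, for every $z=(x,y)\in\mathcal Z$ we have $E\|g_\mu(z,u)\|^2\le L_{0y}^2\,m(m+2)$ and*

$$
f^L(x,y')-f^L(x,y)\le\langle E[g_\mu(z,u)],y'-y\rangle+\mu L_{0y}\sqrt m\qquad\text{for all }y'\in\mathbb R^m.
$$

Proofs of both lemmas are included in Appendix A.

## 3. Main Results

We describe the method for a sequence of costs, so that the offline problem is the case of a constant sequence. We then state the key inequality and its two consequences.

### 3.1. Zeroth-order Framework

Let $f_0,\dots,f_N$ satisfy Assumption 2.1, and take each of $L_{0x}$, $M$ and $L_{0y}$ to be its largest value along the sequence. A subscript $k$ marks an object built from $f_k$. We abbreviate

$$
K=\big(L_0^2+L_{0y}^2(m+4)^2\big)^{1/2},\qquad \delta=\mu L_{0y}\sqrt m,\qquad C=\Big(\frac{h_2}{2}+h_1\Big)K^2+\delta, \tag{7}
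$$

where $h_1,h_2>0$ are the step sizes. Let $G_k(z,u)=(g_{x,k}(z),-g_{\mu,k}(z,u))$, and let $F_k(z)$ be its mean over $u$. Adding the estimates of Lemmas 2.2 and 2.3 gives, for all $z,w\in\mathcal Z$,

$$
\|F_k(z)\|^2\le E\|G_k(z,u)\|^2\le K^2,\qquad \Gamma_k(z,w)\le\langle F_k(z),z-w\rangle+\delta. \tag{8}
$$

**Algorithm 1** (ZO-EG of Farzin et al., with constant steps and one sample per oracle call, as in their theorems). Fix $z_0\in\mathcal Z$. For $k=0,\dots,N$, draw fresh independent samples $u_k$ and then $\hat u_k$ from $\mathcal N(0,\mathbb I_m)$, and set

$$
\hat z_k=\mathrm{Proj}_{\mathcal Z}\big(z_k-h_1G_k(z_k,u_k)\big),\qquad z_{k+1}=\mathrm{Proj}_{\mathcal Z}\big(z_k-h_2G_k(\hat z_k,\hat u_k)\big). \tag{9}
$$

The noise in the second step is $\Delta_k=G_k(\hat z_k,\hat u_k)-F_k(\hat z_k)$. Conditionally on the samples drawn before $\hat u_k$, the point $\hat z_k$ is fixed, so $\Delta_k$ has mean zero and, by (8), second moment at most $K^2$. Thus

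$$
E\|\Delta_k\|^2\le K^2\qquad\text{and}\qquad E\langle\Delta_k,V\rangle=0 \tag{10}
$$

for every square-integrable vector $V$ determined by the samples drawn before $\hat u_k$.

Write $P_N(w_0,\dots,w_N)=\sum_{k=1}^N\|w_k-w_{k-1}\|$ for the path length of a sequence.

**Lemma 3.1.** *There is an integrable random variable $A$ with $E[A]\le TC$ such that, for every realisation of the samples and all $w_0,\dots,w_N\in\mathcal Z$,*

$$
\sum_{k=0}^N\Gamma_k(\hat z_k,w_k)\le\frac{\|z_0-w_0\|^2+2D_zP_N(w_0,\dots,w_N)}{2h_2}+A+\sum_{k=0}^N\langle\Delta_k,w_k-z_0\rangle. \tag{11}
$$

The proof is in Appendix B. The same $A$ serves all comparators, so they may be chosen after the run.

### 3.2. Offline Settings

Let $f_k=f$ for all $k$. The first theorem comes from constant comparators in (11).

**Theorem 3.2.** *Let $f$ satisfy Assumption 2.1 and let $z^\ast$ be a saddle point of $f^L$. Put*

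$$
r_0=\|z_0-z^\ast\|,\qquad \bar r_0=\max_{z\in\mathcal Z}\|z_0-z\|,\qquad z_N^{\rm av}=(x_N^{\rm av},y_N^{\rm av})=\frac1T\sum_{k=0}^N\hat z_k.
$$

*For all $N\ge0$ and $h_1,h_2,\mu>0$, Algorithm 1 satisfies*

$$
\frac1T\sum_{k=0}^NE[R^L(\hat z_k)]\le\frac{r_0^2}{2h_2T}+C, \tag{12}
$$

$$
E[D^L(z_N^{\rm av})]\le\frac{\bar r_0^2}{2h_2T}+C+\frac{\bar r_0K}{\sqrt T}\le\frac{\bar r_0^2}{h_2T}+(h_2+h_1)K^2+\delta. \tag{13}
$$

*Moreover, if $\epsilon>0$ and*

$$
\mu\le\frac{\epsilon}{2L_{0y}\sqrt m},\qquad h_1\le\frac1{K\sqrt T},\qquad h_2=\frac{\bar r_0}{K\sqrt T},\qquad N\ge\Big\lceil\frac{4(2\bar r_0+1)^2K^2}{\epsilon^2}-1\Big\rceil,
$$

*then*

$$
E\big[D_\tau(S_\tau(x_N^{\rm av}),y_N^{\rm av})\big]\le\epsilon. \tag{14}
$$

The proof is in Appendix B. Estimate (12), the outer bound in (13), and (14) are exactly the three conclusions of (Farzin et al., 2026, Thm. 3.2). The middle expression in (13) is strictly smaller than their bound unless $h_2=\bar r_0/(K\sqrt T)$.

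### 3.3. Online Settings

Now let the costs vary, and let $z_k^\ast$ be a saddle point of $f_k^L$. Writing $\hat z_k=(\hat x_k,\hat y_k)$, the online gaps are

$$
\text{RD-Gap}^L_N=\sum_{k=0}^N\Gamma_k(\hat z_k,z_k^\ast),\qquad \text{Dual-Gap}^L_N=\sum_{k=0}^ND_k^L(\hat z_k),
$$

$$
\text{Dual-Gap}_{\tau,N}=\sum_{k=0}^ND_{\tau,k}(S_\tau(\hat x_k),\hat y_k).
$$

Let $\bar z_k$ be a pair of best responses to $\hat z_k$, that is, a maximiser of $\Gamma_k(\hat z_k,\cdot)$ over $\mathcal Z$. As in the original analysis, $\bar z_k$ is a deterministic (measurable) function of $\hat z_k$.

**Theorem 3.3.** *Let $f_0,\dots,f_N$ satisfy Assumption 2.1. Put $e_0=\|z_0-z_0^\ast\|$, $\bar e_0=\|z_0-\bar z_0\|$, $P_N^\ast=P_N(z_0^\ast,\dots,z_N^\ast)$ and $\bar P_N=P_N(\bar z_0,\dots,\bar z_N)$. For all $N\ge0$ and $h_1,h_2,\mu>0$, Algorithm 1 satisfies*

$$
\frac1TE[\text{RD-Gap}_N^L]\le\frac{e_0^2+2D_zP_N^\ast}{2h_2T}+C, \tag{15}
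$$

$$
\frac1TE[\text{Dual-Gap}_N^L]\le\frac{E[\bar e_0^2]+2D_zE[\bar P_N]}{2h_2T}+C. \tag{16}
$$

*Moreover, let $\bar P$ be a constant with $E[\bar P_N]\le\bar P$, and put $H=(D_z^2+3D_z\bar P)^{1/2}$. If*

$$
\mu\le\frac1{L_{0y}\sqrt{mT}},\qquad h_1\le\frac1{K\sqrt T},\qquad h_2=\frac H{K\sqrt T},
$$

*then*

$$
E[\text{Dual-Gap}_{\tau,N}]\le\sqrt T\,\big(1+K(1+H)\big)=O\Big(\sqrt{N(1+\bar P)}\Big). \tag{17}
$$

The proof is in Appendix B. This statement contains (Farzin et al., 2026, Thm. 3.6), which has $3D_z$ in place of $2D_z$ in (15) and (16) and asks for $\bar P_N\le\bar P$ almost surely.

## 4. Comparison with the Original Analysis

The algorithm is unchanged, so we refer to (Farzin et al., 2026) for numerical examples. Table 1 compares the two proofs.

*Table 1. Steps used to prove the offline and online theorems.*

| Step | Farzin et al. (2026) | This note |
|---|---|---|
| Squared-distance recursion | Run for the saddle point, an arbitrary point, the auxiliary sequence, the moving saddle points and the best responses | Run once |
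| Extrapolation error | Estimated separately for the restricted gap and the offline duality gap | One term of $A$ |
| Maximum inside the expectation | A second projected sequence with its own telescoping sum | Cauchy–Schwarz applied to $\sum_k\Delta_k$ |
| Online theorem | A separate derivation | Two substitutions in (11) |
| Lovász and Gaussian estimates | Quoted from the literature | Proved in Appendix A |

## 5. Conclusions and Future Work

We derived the offline and online guarantees for ZO-EG from the single inequality (11), with no loss in the constants. The structure of the cost enters only through (8), the convexity of $\Gamma(\cdot,w)$ and the rounding identity (4). In particular, the proof does not require the discrete problem (1) to have a saddle point. Since (11) holds for every realisation, a natural next step is to combine it with tail estimates for $A$ and the noise sum to obtain high-probability bounds.

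## Appendix A. Complementary Material on the Two Oracles

The arguments in this appendix are standard. They are included so that the main proof depends on no quoted result.

**Proof of Lemma 2.2.** Suppress the fixed argument $y$ and write $g=g_x(z)$. Let $S\subset[n]$. The difference $f(S\cap B_i)-f(S\cap B_{i-1})$ is at least $g(j_i)$ if $j_i\in S$, by submodularity, and is zero otherwise. Summing over $i$ gives

$$
\langle g,\chi_S\rangle\le f(S)-f(\emptyset),\qquad\text{with equality for }S=B_0,\dots,B_n. \tag{18}
$$

Take $S=S_\tau(x')$ and integrate over $\tau$ to obtain $\langle g,x'\rangle\le f^L(x')-f(\emptyset)$. Equality holds on the simplex $1\ge x'(j_1)\ge\dots\ge x'(j_n)\ge0$, where every level set is some $B_i$. This simplex contains $x$, so subtraction gives the subgradient inequality.

The simplex has non-empty interior, and $f^L$ is affine on it with gradient $g$. Hence $\|g\|\le L_{0x}$. Finally, (18) with $S=\{i:g(i)>0\}$ gives

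$$
\|g\|\le\sum_{i=1}^n|g(i)|=2\langle g,\chi_S\rangle-\langle g,\chi_{[n]}\rangle\le2f(S)-f(\emptyset)-f([n])\le4M.\qquad\square
$$

**Proof of Lemma 2.3.** The moment bound follows from $\|g_\mu(z,u)\|\le L_{0y}\|u\|^2$ and $E\|u\|^4=m(m+2)$.

Let $\phi=f^L(x,\cdot)$ and consider the concave function

$$
\phi_\mu(y)=E[\phi(y+\mu u)]=(2\pi\mu^2)^{-m/2}\int_{\mathbb R^m}\phi(v)\,e^{-\|v-y\|^2/(2\mu^2)}\,\mathrm dv.
$$

Since $\phi$ grows at most linearly, we may differentiate the density under the integral. Together with $E[u]=0$, this gives $\nabla\phi_\mu(y)=E[\phi(y+\mu u)u]/\mu=E[g_\mu(z,u)]$.

Jensen's inequality gives $\phi_\mu\le\phi$. The Lipschitz property and $E\|u\|\le\sqrt m$ give $\phi_\mu\ge\phi-\mu L_{0y}\sqrt m$. Hence, by concavity of $\phi_\mu$,

$$
\phi(y')-\phi(y)-\mu L_{0y}\sqrt m\le\phi_\mu(y')-\phi_\mu(y)\le\langle E[g_\mu(z,u)],y'-y\rangle.\qquad\square
$$

## Appendix B. Proofs of the Main Results

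**Proof of Lemma 3.1.** Write $\hat G_k=G_k(\hat z_k,\hat u_k)$ and $\hat F_k=F_k(\hat z_k)=\hat G_k-\Delta_k$. By (8),

$$
\Gamma_k(\hat z_k,w_k)\le\langle\hat G_k,z_k-w_k\rangle+\langle\Delta_k,w_k-z_k\rangle+\langle\hat F_k,\hat z_k-z_k\rangle+\delta.
$$

The projection is non-expansive, so $\|z_{k+1}-w_k\|^2\le\|z_k-w_k-h_2\hat G_k\|^2$. Expanding this square bounds the first inner product, and we obtain

$$
\Gamma_k(\hat z_k,w_k)\le\frac{\|z_k-w_k\|^2-\|z_{k+1}-w_k\|^2}{2h_2}+a_k+\langle\Delta_k,w_k-z_0\rangle, \tag{19}
$$

where

$$
a_k=\frac{h_2}2\|\hat G_k\|^2+\langle\hat F_k,\hat z_k-z_k\rangle+\langle\Delta_k,z_0-z_k\rangle+\delta
$$

does not involve the comparators.

The first term of $a_k$ has mean at most $h_2K^2/2$ by (8). The second is at most $Kh_1\|G_k(z_k,u_k)\|$, by (8) and non-expansiveness, so its mean is at most $h_1K^2$. The third has mean zero by (10). Thus $A=\sum_{k=0}^Na_k$ satisfies $E[A]\le TC$.

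All the points lie in $\mathcal Z$, so factoring a difference of squares gives, for $k\ge1$,

$$
\|z_k-w_k\|^2\le\|z_k-w_{k-1}\|^2+2D_z\|w_k-w_{k-1}\|.
$$

With this estimate, the sum of (19) over $k$ telescopes. Dropping the final non-positive term $-\|z_{N+1}-w_N\|^2/(2h_2)$ gives (11). $\square$

**Proof of Theorem 3.2.** Take $w_k=z^\ast$ in (11). The path length is zero and the last sum has mean zero by (10), which proves (12).

Next take $w_k=w$ and maximise over $w\in\mathcal Z$. By convexity of $\Gamma(\cdot,w)$ and the Cauchy–Schwarz inequality,

$$
T\,D^L(z_N^{\rm av})\le\max_{w\in\mathcal Z}\sum_{k=0}^N\Gamma(\hat z_k,w)\le\frac{\bar r_0^2}{2h_2}+A+\bar r_0\Big\|\sum_{k=0}^N\Delta_k\Big\|.
$$

By (10), $E\langle\Delta_k,\Delta_j\rangle=0$ for $j<k$, so $E\|\sum_k\Delta_k\|^2\le TK^2$. The last norm therefore has mean at most $K\sqrt T$, which proves the first inequality in (13). The second is the arithmetic-geometric mean inequality

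$$
\frac{\bar r_0K}{\sqrt T}\le\frac{\bar r_0^2}{2h_2T}+\frac{h_2K^2}2.
$$

For the stated hyperparameters, the right-hand side of (13) is at most $(2\bar r_0+1)K/\sqrt T+\delta\le\epsilon/2+\epsilon/2$. By (4), this proves (14). $\square$

**Proof of Theorem 3.3.** Take $w_k=z_k^\ast$ or $w_k=\bar z_k$ in (11). In both cases $w_k$ is determined by the samples drawn before $\hat u_k$, so the last sum has mean zero by (10). Taking expectations proves (15) and (16).

For the stated hyperparameters, (4), (16) and $\bar e_0\le D_z$ give

$$
E[\text{Dual-Gap}_{\tau,N}]\le\frac{H^2}{2h_2}+TC\le\frac{HK\sqrt T}2+\frac{HK\sqrt T}2+K\sqrt T+\sqrt T,
$$

which is (17). $\square$
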